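\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKw{KwPP}{Public Parameters:}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\widehat{\mathrm{MSE}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{The Optimal Error of Single-Message Shuffled\\ Vector Aggregation in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately $n$ vectors in $[0,1]^d$ can be averaged in the Single-Message Shuffle Model of $(\eps,\delta)$-Differential Privacy, a problem studied by Scott, Cormode and Maple. For $\eps<6$ and $0\le\delta\le\min\{1,\eps^2\}/n$, put $N=n\eps^2/\min\{n,\log(1/\delta)\}$ and $\rho=\log(1+N)/(d+2)$. The optimal mean squared error is $d\min\{1,1/(n(e^{2\rho}-1))\}$ up to universal constant factors. When $d$, $N$ and $n\rho$ tend to infinity, at any relative speeds, we also find the leading constant: the error is $(1+o(1))\,dV(\rho)/n$, where $V$ is a distortion-rate function for unbiased reconstruction. For the Euclidean unit ball the corresponding error is $(1+o(1))/(n(e^{2\rho}-1))$. The lower bounds allow arbitrary messages and arbitrary, possibly biased, analyzers.
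\end{abstract}

\section{Introduction}

Differential Privacy (DP)~\cite{dmns} limits what a computation can reveal about any one participant. Its cost in accuracy depends on who is trusted. In the \emph{Single-Message Shuffle Model}, every user sends one randomized report, and the only trusted operation is a random permutation of the reports. A basic task in this model is to average vectors, such as the model updates in Federated Learning. These vectors are long, so the dependence of the error on the dimension matters as much as its dependence on the number of users.

Scott, Cormode and Maple~\cite{scm} gave a protocol for inputs in $[0,1]^d$ with normalized mean squared error (MSE) $O_{\eps,\delta}(d^{8/3}n^{-5/3})$. As Asi \emph{et al.}~\cite{asi} observed, this error is measured against the coordinates that the users happen to sample. We measure it against the true average. With the recommended choice of one coordinate per user, sampling then adds $d(d-1)/n$ on the all-ones dataset.

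Our contribution is to find the optimal error. It is governed by the quantities
\begin{equation}\label{eq:params}
L=\min\{n,\log(1/\delta)\},\qquad N=\frac{n\eps^2}{L},\qquad \rho=\frac{\log(1+N)}{d+2}.
\end{equation}
Theorem~\ref{thm:rate} shows that, up to universal constants, it is the smaller of $d$ and
\[
\frac{d^2}{nN}\ \ (N\le2),\qquad
\frac{d^2}{n\log N}\ \ (2\le N\le e^d),\qquad
\frac{d}{n}N^{-2/(d+2)}\ \ (N\ge e^d).
\]
Theorem~\ref{thm:sharp} identifies the leading constant when $d$, $N$ and $n\rho$ grow. At the two ends of this range the optimal error is asymptotic to
\[
\frac{d^2}{8n\log N}\ \ (d\gg\log N)\qquad\text{and}\qquad
\frac{d}{2\pi e\,n}N^{-2/(d+2)}\ \ (d\ll\log N).
\]
In between it is given by a one-dimensional variational problem, which we solve for $\rho\le1/4$. Theorem~\ref{thm:ball} gives both the rate and the constant for the Euclidean ball.

The lower bounds rest on two facts. A message that is private after shuffling carries at most about $\log(1+N)$ nats about its input. Also, an accurate analyzer yields an almost unbiased decoder for a single message.

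\section{Related Work}

Shuffling was proposed by Bittau \emph{et al.}~\cite{bittau} and analyzed by Cheu \emph{et al.}~\cite{cheu} and Erlingsson \emph{et al.}~\cite{erl}. Balle \emph{et al.}~\cite{balle} introduced the privacy blanket and proved that the optimal MSE of a scalar sum grows as $n^{1/3}$. Scott \emph{et al.}~\cite{scm,scm2} extended that protocol to vectors by sampling coordinates. The privacy theorem of~\cite{scm} requires $d=O(N)$.

The closest work is that of Asi \emph{et al.}~\cite{asi}. For the sum of unit vectors they give MSE $O_\delta(dn^{d/(d+2)}\eps^{-4/(d+2)})$ and a lower bound $\Omega(dn^{d/(d+2)})$. Their protocol applies randomized response to a $d$-dimensional grid, which requires $2^d=O(N)$, and their lower bound does not depend on $\eps$ or $\delta$. In that range Theorem~\ref{thm:ball} gives $\Theta(nN^{-2/(d+2)})$ for the sum. This removes the factor $d$, so their lower bound should be read with $d$ fixed. Takagi and Liew~\cite{tl} study unbiased protocols on the ball with $\eps=O(\sqrt{\log n/n})$, and obtain the leading constant in a high-privacy limit. Our constants concern the opposite limit, $N\to\infty$.

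In the Local Model with parameter $1\le\eps_0\le d$, the optimal error scales as $1/\eps_0$~\cite{bhowmick,dr}. This is attained by PrivUnit~\cite{bhowmick} or by sampling $\Theta(\eps_0)$ coordinates~\cite{wang}. A single-message randomizer is always $(\eps+\log n,\delta)$-locally private~\cite{cheu}, and Beimel \emph{et al.}~\cite{beimel} bound the information in a user's messages by a related reduction. These results point to the order $d^2/(n\log n)$ for large $d$ and constant $\eps$, but the term $\log n$ does not shrink with $\eps$ or $\delta$.

Several of our tools are borrowed. The upper bound in Theorem~\ref{thm:rate} combines the grid and sampling methods above with the amplification theorem of Feldman \emph{et al.}~\cite{fmt}, and our protocol for the ball is a tuned PrivUnit. The encoder in Lemma~\ref{lem:types} uses the method of types~\cite{ck}. The projection in Lemma~\ref{lem:proj} is that of Asi, Feldman and Talwar~\cite{aft}, who assume unbiasedness. We remove this assumption using the integration by parts behind the van Trees inequality~\cite{gl}. Lemma~\ref{lem:volume} sharpens the trade-off between rounding error and blanket error in~\cite{balle,asi}. Relatives of $V$, with uncorrelated in place of unbiased errors, appear in~\cite{dog,ar}, and the function $1/(e^{2\rho}-1)$ is familiar from~\cite{dog} and from unbiased compression~\cite{ssr}.

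\section{Preliminaries}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathbb{B}$ is its unit ball in $\mathbb{R}^d$. We write $x^{(j)}$ for a coordinate of $x$, and $Pf=\int f\,dP$. The letters $c,C$ denote positive universal constants that may change between occurrences. The constants in $O(\cdot)$ and $\Theta(\cdot)$ in our theorems are also universal.

\subsection{Models of Differential Privacy}

A mechanism $\mathcal{M}$ on $\mathbb{X}^n$ is $(\eps,\delta)$-DP if
$\Pr[\mathcal{M}(\vec D)\in E]\le e^\eps\,\Pr[\mathcal{M}(\vec D')\in E]+\delta$
for all events $E$ and all datasets $\vec D,\vec D'$ that differ in one entry. A randomizer $\cR$ on $\mathbb{X}$, with output law $\cR_x$ on input $x$, is \emph{$\eps_0$-locally private} if $\cR_x\le e^{\eps_0}\cR_{x'}$ for all $x,x'$.

\subsection{Single-Message Shuffle Model}

We use the model of~\cite{balle,scm}. In a protocol $\cP=(\cR,\mathcal{A})$, all users apply the same randomizer $\cR$ with independent private coins. The analyzer $\mathcal{A}$, which may be randomized, receives the $n$ messages in uniformly random order. The protocol is $(\eps,\delta)$-DP if this shuffled list is. Throughout, we assume
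\begin{equation}\label{eq:range}
n\ge3,\qquad d\ge1,\qquad 0<\eps<6,\qquad 0\le\delta\le\min\{1,\eps^2\}/n,
\end{equation}
and use the notation~\eqref{eq:params}, with $L=n$ when $\delta=0$. Thus $L\ge1$ and $\eps^2\le N\le36n$.

\subsection{Measuring Accuracy}

The output $\cP(\vec D)$ estimates the sum of $\vec D=(x_1,\dots,x_n)$. Define
\[
\MSE(\cP)=\sup_{\vec D\in\mathbb{X}^n}\frac1{n^2}\,\E\Big\|\cP(\vec D)-\sum_ix_i\Big\|^2,
\qquad \cE=n\,\MSE(\cP),\qquad \sigma^2=\cE/d.
\]
Let $\OPT(\mathbb{X})$ be the infimum of $\MSE$ over all $(\eps,\delta)$-DP protocols.

Our results involve two functions of $r>0$. The first is $\Phi(r)=1/(e^{2r}-1)$. For the second, let $\nu$ range over finitely supported distributions on $[0,1]$, and put
\[
V_\nu(r)=\inf\big\{\E(Z-X)^2:\ X\sim\nu,\ \E[Z\mid X]=X,\ I(X;Z)\le r\big\},
\qquad V(r)=\sup_\nu V_\nu(r).
\]
Here $Z$ is real-valued and $I$ is mutual information. We call the conditional law $W$ of $Z$ given $X$ a \emph{channel}, call $\E(Z-X)^2$ its \emph{distortion}, and write $I(\nu,W)=I(X;Z)$.

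\begin{lem}\label{lem:V}
Let $\psi(w)=\sum_{k\ge1}\frac{w^k}{2k(2k-1)}$ for $0\le w\le1$.
\begin{enumerate}
\item[(a)] $V_\nu$ and $V$ are finite, non-increasing and continuous on $(0,\infty)$, and $V>0$. The infimum defining $V_\nu$ can be restricted to $Z$ with finitely many values.
\item[(b)] $V(r)=\frac14\big(1/\psi^{-1}(r)-1\big)$ for $0<r\le1/4$.
\item[(c)] $V(r)\sim1/(8r)$ as $r\to0$, and $V(r)\sim e^{-2r}/(2\pi e)$ as $r\to\infty$.
\item[(d)] If $X$ is a uniform sign and $\E Z^2<\infty$, then
$\E[XZ]^2\le\psi^{-1}(I(X;Z))\,\E Z^2\le2I(X;Z)\,\E Z^2$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:V}.

\section{Vector Sums in the Shuffle Model}

This section presents the protocols, states the main theorems and proves the upper bounds for the cube.

\subsection{Basic Encoders}

An \emph{$(M,v,B)$-encoder} in dimension $t$ consists of distributions $K_x$ on $\mathbb{R}^t$, for $x\in[0,1]^t$, and a \emph{blanket} distribution $Q$ on $\mathbb{R}^t$. For every $x$, we require that $K_x$ has mean $x$ and
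\[
K_x\le MQ,\qquad \int\|y-x\|^2dK_x(y)\le vt,\qquad \int\|y-x\|^2dQ(y)\le Bt.
\]
The \emph{grid encoder} rounds each coordinate without bias to an adjacent point of $G_k=\{0,1/k,\dots,1\}$ and takes $Q$ uniform on $G_k^t$. Its parameters are $((k+1)^t,1/(4k^2),1)$.

\subsection{Private Summation of Vectors}

In Algorithm~\ref{alg:rand}, a user samples $t$ coordinates and encodes them as a block. One coin decides whether the whole block is replaced by a blanket sample. Algorithm~\ref{alg:an} removes the resulting bias.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwPP{$t\in\{1,\dots,d\}$, $\gamma\in(0,1)$, an encoder $(K,Q)$ in dimension $t$}\\
\KwIn{$x\in[0,1]^d$}
Choose a uniform $t$-subset $J$ of the coordinates, and let $x_J$ be the restriction of $x$\;
With probability $\gamma$ draw $y\sim Q$, and otherwise draw $y\sim K_{x_J}$\;
\KwRet{$(J,y)$, with the coordinates of $y$ indexed by $J$}
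\caption{Local Randomizer}\label{alg:rand}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwPP{$t$, $\gamma$, the mean $\mu$ of $Q$}\\
\KwIn{the multiset of messages $(J_i,y_i)$}
Let $u_i\leftarrow(y_i-\gamma\mu)/(1-\gamma)$\;
Let $z_i^{(j)}\leftarrow\frac12+\frac dt(u_i^{(j)}-\frac12)$ for $j\in J_i$, and $z_i^{(j)}\leftarrow\frac12$ for $j\notin J_i$\;
\KwRet{$\sum_iz_i$}
\caption{Analyzer}\label{alg:an}
\end{algorithm}

Given $J_i$, the vector $u_i$ has mean $(x_i)_{J_i}$ and total variance at most $t(v+\gamma B)/(1-\gamma)^2$. The variable $\E[z_i^{(j)}\mid J_i]$ has mean $x_i^{(j)}$ and variance at most $(d/t-1)/4$. The protocol is therefore unbiased, and
\begin{equation}\label{eq:var}
\sigma^2\le\frac dt\cdot\frac{v+\gamma B}{(1-\gamma)^2}+\frac{d-t}{4t}.
\end{equation}

\subsection{Privacy Analysis}

Put $N_0=N/2500$. We have not optimized this constant.

\begin{thm}\label{thm:priv}
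Let $\kappa=(1-\gamma)M/\gamma$. The protocol is $(\eps,\delta)$-DP if $\min\{\kappa,\kappa^2\}\le N_0$. In particular, $M/\gamma\le N_0$ suffices.
\end{thm}

The proof uses only the condition $K_x\le MQ$ and the following result.

\begin{thm}[Feldman \emph{et al.}~{\cite[Theorem 3.1]{fmt}}]\label{thm:fmt}
Let $\cR$ be $\eps_0$-locally private, with $\Lambda=e^{\eps_0}\le n/(16\log(2/\delta))$. Then its $n$ shuffled reports are $(\eps',\delta)$-DP for
\[
\eps'=\log\Big(1+\frac{\Lambda-1}{\Lambda+1}\Big(8\sqrt{\Lambda\log(4/\delta)/n}+8\Lambda/n\Big)\Big).
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
The set $J$ does not depend on the input. Given $J$, the law of $y$ lies between $\gamma Q$ and $(1+\kappa)\gamma Q$. So the randomizer is $\eps_0$-locally private with $\Lambda=e^{\eps_0}=1+\kappa$, and
\[
\eps_0^2\le4\sinh^2(\eps_0/2)=(\Lambda-1)^2/\Lambda\le N_0.
\]
If $n\le128L$, this gives $\eps_0\le\eps$ and we are done. Otherwise $L=\log(1/\delta)$ and
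$\Lambda\le2+N_0\le(\frac1{64}+\frac{36}{2500})\frac nL\le\frac n{32L}$.
As $\log(2/\delta)\le2L$ and $\log(4/\delta)\le3L$, Theorem~\ref{thm:fmt} applies and gives
\[
\eps'\le22\,\frac{\Lambda-1}{\sqrt\Lambda}\sqrt{L/n}\le22\sqrt{N_0L/n}\le\eps.\qedhere
\]
\end{proof}

With $t=1$ and the grid encoder, Algorithm~\ref{alg:rand} is the randomizer of~\cite{scm}. Theorem~\ref{thm:priv} lowers its blanket probability from $O(dk/N)$ to $O(k/N)$. For large $N$ and $k=\Theta(N^{1/3})$, this already replaces $d^{8/3}$ by $d^2$ in the error measure of that paper.

\subsection{Accuracy Bounds in Every Dimension}

\begin{thm}\label{thm:rate}
For all parameters satisfying~\eqref{eq:range},
\[
\OPT([0,1]^d)=\Theta\big(d\min\{1,\Phi(\rho)/n\}\big).
\]
\end{thm}

\begin{proof}[Proof of the upper bound]
A constant estimate has $\MSE\le d/4$. It remains to achieve $\sigma^2=O(\Phi(\rho))$. We use the grid encoder, with Theorem~\ref{thm:priv} and~\eqref{eq:var}.
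\begin{itemize}
\item If $N_0<4$, take $t=k=1$ and $1-\gamma=\sqrt{N_0}/4$. Then $\kappa^2\le N_0$ and $\sigma^2=O(d/N)=O(1/\rho)$.
\item If $4\le N_0<2^{d+2}$, take $k=1$, $\gamma=1/2$ and $t=\min\{d,\lfloor\log_2N_0\rfloor\}$. Then $\kappa=2^t\le N_0$ and $\sigma^2=O(d/t)=O(1/\rho)$.
\item If $N_0\ge2^{d+2}$, take $t=d$, $k+1=\lfloor N_0^{1/(d+2)}\rfloor$ and $\gamma=(k+1)^{-2}$. Then $M/\gamma\le N_0$ and $\sigma^2=O(k^{-2})=O(e^{-2\rho})$.
\end{itemize}
In the first two cases $\rho=O(1)$, so $1/\rho=O(\Phi(\rho))$. In the third, $e^{-2\rho}\le\Phi(\rho)$.
\end{proof}

These protocols send $O(\log(2+N)\log(2d))$ bits per user.

\subsection{Sharp Bounds for Growing $d$}

\begin{thm}\label{thm:sharp}
Along any sequence of parameters satisfying~\eqref{eq:range} with $d\to\infty$, $N\to\infty$ and $n\rho\to\infty$,
\[
\OPT([0,1]^d)=(1+o(1))\,\frac dn\,V(\rho).
\]
\end{thm}

By Theorem~\ref{thm:rate}, the condition $n\rho\to\infty$ holds exactly when the optimal error per coordinate tends to zero. To attain the constant, each user chooses a channel suited to the empirical distribution of their own coordinates.

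\begin{lem}\label{lem:types}
For all $r,\eta>0$ there is a $B$ such that an $(e^{(r+\eta)t},V(r)+\eta,B)$-encoder exists in every sufficiently large dimension $t$.
\end{lem}

\begin{proof}
Fix $k$ with $1/(4k^2)\le\eta/2$. By Lemma~\ref{lem:V}(a), every distribution $\nu$ on $G_k$ has an unbiased channel $W$ with finitely many outputs, information below $r+\eta/2$ and distortion below $V(r)+\eta/2$. Extend $W$ by the identity to letters outside the support of $\nu$. Both strict inequalities persist in a neighbourhood of $\nu$. By compactness, finitely many channels serve all $\nu$. Let $\mathcal{Z}$ be the union of their output alphabets.

Given $x$, round it without bias to $\bar x\in G_k^t$. Let $\nu$ be the empirical distribution, or \emph{type}, of $\bar x$, and let $W$ be the first channel that serves it. Suppose that the letter $a$ occurs $t_a>0$ times. Cut $[0,t_a)$ into intervals of lengths $t_aW(z\mid a)$, for $z\in\mathcal{Z}$. Let $t_{az}$ count the points of $U+\mathbb{Z}$ in the interval for $z$, where $U$ is uniform on $[0,1)$. Then
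\[
\sum_zt_{az}=t_a,\qquad \E\,t_{az}=t_aW(z\mid a),\qquad |t_{az}-t_aW(z\mid a)|\le1.
\]
Form $y$ by placing $t_{az}$ copies of each $z$, in uniformly random order, in the positions where $\bar x$ equals $a$. Let $K_x$ be the law of $y$. Given $\bar x$, each $y^{(j)}$ has law exactly $W(\cdot\mid\bar x^{(j)})$. Hence $K_x$ has mean $x$, and we may take $v=V(r)+\eta$.

Let $Q$ choose a type of length-$t$ sequences over $\mathcal{Z}$ uniformly, and then a uniform sequence of that type. Since $\mathcal{Z}$ is fixed, $B$ does not depend on $t$. A type of entropy $H$, for sequences of length $m$ over $q$ letters, contains between $(m+1)^{-q}e^{mH}$ and $e^{mH}$ sequences~\cite{ck}. Condition on $\bar x$ and the counts, and let $(X,Z)$ have law $(t_{az}/t)$. Then $y$ is uniform on at least $(t+1)^{-(k+1)|\mathcal{Z}|}e^{tH(Z\mid X)}$ sequences. Each has $Q$-probability at least $(t+1)^{-|\mathcal{Z}|}e^{-tH(Z)}$. The conditional law of $y$ is thus at most
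\[
(t+1)^{(k+2)|\mathcal{Z}|}e^{tI(X;Z)}\,Q.
\]
Mutual information is uniformly continuous on a finite alphabet, so $I(X;Z)\le r+\eta/2+o(1)$, uniformly as $t\to\infty$. Averaging over the conditioning gives $K_x\le e^{(r+\eta)t}Q$ for large $t$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
By passing to subsequences, we may assume that $\rho$ converges in $[0,\infty]$. In each case we arrange that $M/\gamma=o(N)$, so that Theorem~\ref{thm:priv} eventually applies.

\emph{Case $\rho\to\rho_0\in(0,\infty)$.} For a small fixed $\eta$, apply Lemma~\ref{lem:types} with $r=\rho_0-2\eta$ and $t=d$, and set $\gamma=1/d$. Then $M/\gamma=de^{(\rho_0-\eta)d}=o(N)$, and~\eqref{eq:var} gives $\limsup\sigma^2\le V(\rho_0-2\eta)+\eta$. Let $\eta\to0$.

\emph{Case $\rho\to0$.} Fix $r>0$. Apply Lemma~\ref{lem:types} with $\eta=r^2$ and $t=\lfloor\log N/(r+2r^2)\rfloor$, and set $\gamma=1/t$. Then $t\to\infty$, eventually $t\le d$, and $M/\gamma\le te^{-r^2t}N=o(N)$. By~\eqref{eq:var},
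\[
\limsup\rho\sigma^2\le(r+2r^2)\big(V(r)+r^2+\tfrac14\big).
\]
The right side tends to $1/8$ as $r\to0$, and $\rho V(\rho)\to1/8$, both by Lemma~\ref{lem:V}(c).

\emph{Case $\rho\to\infty$.} Fix $\eta>0$ and put $s^2=e^{2\eta-2\rho}/(2\pi e)$, so that $s\to0$. Take $t=d$. Let $K_x$ be uniform on $x+s\sqrt d\,\mathbb{B}$, and let $Q$ be uniform on $\Omega=[0,1]^d+s\sqrt d\,\mathbb{B}$. We may take $v=s^2$ and $B=4$. The small ball has volume $(2\pi es^2)^{d/2}e^{o(d)}$, while
\[
\mathrm{vol}(\Omega)\le\int_{\mathbb{R}^d}\exp\Big(\frac{s^2d-\mathrm{dist}(y,[0,1]^d)^2}{2s}\Big)dy
=e^{sd/2}\big(1+\sqrt{2\pi s}\big)^d=e^{o(d)}.
\]
Hence $M\le e^{(\rho-\eta)d+o(d)}$. With $\gamma=e^{-2\rho}/d$ we get $M/\gamma\le(1+N)e^{-\eta d+o(d)}=o(N)$ and $\sigma^2\le(1+o(1))s^2$. Let $\eta\to0$ and use Lemma~\ref{lem:V}(c).
\end{proof}

The same methods apply to the domain studied in~\cite{asi}.

\begin{thm}\label{thm:ball}
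Under~\eqref{eq:range}, $\OPT(\mathbb{B})=\Theta(\min\{1,\Phi(\rho)/n\})$. Under the hypotheses of Theorem~\ref{thm:sharp},
\[
\OPT(\mathbb{B})=\frac{1+o(1)}{n\big((1+N)^{2/(d+2)}-1\big)}.
\]
\end{thm}

The proof is in Appendix~\ref{app:ball}.

\section{Matching Lower Bounds}

Fix an $(\eps,\delta)$-DP protocol on $\mathbb{X}=[0,1]^d$ or $\mathbb{X}=\mathbb{B}$, with finite error. In Sections~\ref{sec:one} and~\ref{sec:reduce} we assume $\eps\ge1/n$, which gives $\delta\le\min\{1,\eps\}^3$. For $1\le\ell\le L$, put $\delta_\ell=\delta e^{\ell/4}$. Since $\delta\le e^{-L}$,
\begin{equation}\label{eq:delta}
\delta_\ell\le\delta^{3/4}\le\min\{n^{-3/4},\eps^2\},\qquad
\delta_L\log L\le\delta^{2/3}e^{-L/12}\log L\le C\min\{1,N\}.
\end{equation}

\subsection{The Information in One Message}\label{sec:one}

\begin{lem}\label{lem:test}
Let $P$ and $Q$ be mixtures of the laws $\cR_x$. For every measurable $f$ with values in $[0,1]$ and every $1\le\ell\le L$,
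\[
Pf-Qf\le C\sqrt{(NL/\ell)\,Qf^2}+\delta_\ell.
\]
\end{lem}

\begin{proof}
Setting $f$ to zero outside a positive set of $P-Q$ only strengthens the claim, so assume that this has been done. Put $\Delta=Pf-Qf\ge0$ and $q=Qf^2$. Then $Pf^2\le q+\Delta$.

Take $s>0$ with $s^2q\le\ell/(4n)$, and let $h=1+s(f-Qf)$. As $sQf\le s\sqrt q\le1/2$, we have $0\le h\le1+sf$. Also $Qh=1$ and $Qh^2\le e^{s^2q}$. We apply privacy to the symmetric statistic $F=\prod_{i=1}^nh(y_i)$.

Let $\mu_1$ and $\mu_0$ be the shuffles of $P\otimes Q^{\otimes(n-1)}$ and $Q^{\otimes n}$. Averaging the DP inequality over the inputs shows that the measure $(\mu_1-e^\eps\mu_0)_+$ has mass at most $\delta$. It is also at most $\mu_1$. By Cauchy--Schwarz,
\[
1+s\Delta=\mu_1F\le e^\eps\mu_0F+\sqrt{\delta\,\mu_1F^2}
\le e^\eps+\sqrt{\delta_\ell}\,\big(1+s\sqrt{q+\Delta}\big).
\]
Thus $s\Delta\le e^\eps-1+2\sqrt{\delta_\ell}+s\sqrt{\delta_\ell\Delta}$. Using $\sqrt{\delta_\ell\Delta}\le(\delta_\ell+\Delta)/2$, the bound $\eps<6$ and~\eqref{eq:delta}, we obtain $\Delta\le C\eps/s+\delta_\ell$. Choose $s=\sqrt{\ell/(4nq)}$, or let $s\to\infty$ if $q=0$, and recall that $n\eps^2=NL$.
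\end{proof}

Taking $\ell=L$ and $f=\one_E$ gives, for every event $E$,
\begin{equation}\label{eq:event}
P(E)\le C\sqrt{(1+N)\,Q(E)}+n^{-3/4}.
\end{equation}
In the next lemma, the coefficient $1$ of the logarithm is what yields sharp constants.

\begin{lem}\label{lem:info}
If $X$ takes finitely many values and $Y=\cR(X)$, then
\[
I(X;Y)\le\log(1+CN)+C\delta H(X).
\]
\end{lem}

\begin{proof}
Fix a value $x$ of probability $p_x>0$. Let $P=\cR_x$, let $Q$ be the law of $Y$, and let $\Lambda=dP/dQ\le1/p_x$. It suffices to show that $\KL(P\|Q)\le\log(1+CN)+C\delta\log(1/p_x)$.

For $u\ge2$, the event $E=\{\Lambda>u\}$ has $Q(E)\le P(E)/u$. Lemma~\ref{lem:test} gives $P(E)/2\le C\sqrt{NL\,P(E)/(\ell u)}+\delta_\ell$, and hence
\[
P(\Lambda>u)\le\frac{CNL}{\ell u}+4\delta_\ell.
\]
Let $u_0\ge2$. Use $\ell=L$ for $u_0\le u\le Lu_0$, and $\ell=1$ for $Lu_0<u\le1/p_x$. With~\eqref{eq:delta}, this yields
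\begin{equation}\label{eq:tail}
P\log_+\frac{\Lambda}{u_0}=\int_{u_0}^\infty P(\Lambda>u)\frac{du}u
\le\frac{CN}{u_0}+C\min\{1,N\}+C\delta\log\frac1{p_x}.
\end{equation}
If $N\ge1$, take $u_0=2N$ and use $\KL(P\|Q)\le\log u_0+P\log_+(\Lambda/u_0)$.

Now let $N<1$. Write $Q[(\Lambda-1)^2/(\Lambda+1)]=T_++T_-$, where the two terms come from $\Lambda>1$ and $\Lambda<1$. The function $f=(\Lambda-1)_+/(\Lambda+1)$ has $Pf-Qf=T_+$ and $Qf^2\le T_+$. So Lemma~\ref{lem:test} gives $T_+\le C\sqrt{NT_+}+\delta_L$. As $\delta_L\le N$, it follows that $T_+\le CN$. Exchanging $P$ and $Q$, with $f=(1-\Lambda)_+/(\Lambda+1)$, gives $T_-\le CN$. For all $\lambda\ge0$,
\[
\lambda\log\lambda-\lambda+1\le3\frac{(\lambda-1)^2}{\lambda+1}+\lambda\log_+\frac\lambda2.
\]
Indeed, the left side is at most $(\lambda-1)^2$ for $\lambda\le2$, and at most $1+\lambda\log(\lambda/2)$ for $\lambda>2$. Integrate against $Q$ and apply~\eqref{eq:tail} with $u_0=2$. This gives $\KL(P\|Q)\le CN+C\delta\log(1/p_x)$. Finally, $CN\le\log(1+e^CN)$ for $N\le1$.
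\end{proof}

\subsection{Reduction to One User}\label{sec:reduce}

\begin{lem}\label{lem:proj}
For a distribution $p$ on $\mathbb{X}$, let $b(p)$ be the expected error of the estimated sum when the inputs are independent with law $p$. There is a decoder $g_p$ such that, for $X\sim p$ and $Y=\cR(X)$,
\[
\|b(p)\|^2+n\,\E\|g_p(Y)-X\|^2\le n\cE.
\]
Moreover, if $\zeta$ is a signed measure of total mass zero with bounded density with respect to $p$, then
\[
\frac{\partial}{\partial\theta}\,b(p+\theta\zeta)\Big|_{\theta=0}=n\int\big(\cR_xg_p-x\big)\,d\zeta(x).
\]
\end{lem}

\begin{proof}
Let $A$ be the output, let $Y_i$ be the message of user $i$, and let $\xi=A-\sum_iX_i$. Define $g_p(y)=\E[A\mid Y_1=y]-(n-1)\E X-b(p)$. By symmetry,
\[
\E[\xi\mid X_i,Y_i]=b(p)+g_p(Y_i)-X_i.
\]
The constants and the spaces of centred functions of the independent pairs $(X_i,Y_i)$ are mutually orthogonal. Bessel's inequality and $\E\|\xi\|^2\le n\cE$ give the first claim. Next, $b(p)$ is the integral of a fixed bounded symmetric function against $p^{\otimes n}$. Its derivative is therefore $n\int\E[\xi\mid X_1=x]\,d\zeta(x)$, in which the constant $b(p)$ integrates to zero.
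\end{proof}

We first show that a precise decoder must sometimes make large mistakes.

\begin{lem}\label{lem:volume}
Let $R^2=d/(2\pi e)$ for the cube and $R=1$ for the ball. If $2n^{-3/4}\le\eta<1$, then
\[
\cE\ge(1-\eta)R^2\min\big\{\tfrac1{16},\ (c\eta^2)^{2/(d+2)}e^{-2\rho}\big\}.
\]
\end{lem}

\begin{proof}
Let $X,X'$ be independent and uniform on $\mathbb{X}$, let $Y'=\cR(X')$, and let $g$ be the decoder for the uniform law. Any ball of radius $s$ contains $X$ with probability at most $(s/R)^d$. For the cube this uses $\mathrm{vol}(\mathbb{B})\le(2\pi e/d)^{d/2}$. The total variance of $X'$ is $d/12$ or $d/(d+2)$, so $\E\|x-X'\|^2\ge R^2/4$ for all $x$.

Put $s^2=\cE/(1-\eta)$. We may assume $s\le R/4$. Let $E_x=\{y:\|g(y)-x\|\le s\}$ and $a(x)=(\cR_x(E_x)-\eta/2)_+$. Markov's inequality gives $\E\,a(X)\ge\eta/2$. By~\eqref{eq:event}, $\cR_{x'}(E_x)\ge c\,a(x)^2/(1+N)$ for all $x,x'$. Therefore
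\begin{align*}
s^2(s/R)^d&\ge\E\big[\|g(Y')-X'\|^2\,\one\{Y'\in E_X\}\big]\\
&\ge\frac c{1+N}\,\E\big[a(X)^2\,(\|X-X'\|-s)_+^2\big]\ \ge\ \frac{c\eta^2R^2}{1+N}.
\end{align*}
The first step conditions on $(X',Y')$. The last uses $\E(\|x-X'\|-s)_+^2\ge(R/2-s)^2$, which follows from the triangle inequality in $L^2$. Hence $(s/R)^{d+2}\ge c\eta^2/(1+N)$, as required.
\end{proof}

We next control the bias of the decoder by perturbing $p$. Let $\lambda_w$ be the density $w^{-1}\cos^2(\pi\theta/(2w))$ on $[-w,w]$. It vanishes at the endpoints and has Fisher information $\pi^2/w^2$. For $\theta\sim\lambda_w$ and a polynomial $F$, integration by parts and Cauchy--Schwarz give
\begin{equation}\label{eq:parts}
|\E F'(\theta)|\le\frac\pi w\sqrt{\E F(\theta)^2}.
\end{equation}
We also use the following consequence of $I(\nu,W)=\min_Q\sum_a\nu(a)\KL(W(\cdot\mid a)\|Q)$:
\begin{equation}\label{eq:compare}
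\nu\le\kappa\nu'\quad\Longrightarrow\quad I(\nu,W)\le\kappa I(\nu',W).
\end{equation}
The same comparison holds for distortion.

\begin{lem}\label{lem:scalar}
Let $\mathbb{X}=[0,1]^d$, let $\nu$ have support $\{a_0<\dots<a_m\}\subset[0,1]$ with $m\ge1$, and let $0<\tau\le1/2$. There is a channel from $X\sim\nu$ to a real variable $Z$ such that
\[
(1-\tau)\E(Z-X)^2\le\sigma^2,\qquad
(1-\tau)I(X;Z)\le\frac{\log(1+CN)}d+\frac{C\log(m+1)}n.
\]
Its biases $\beta_k=\E[Z\mid X=a_k]-a_k$ satisfy $|\beta_k|\le C_{\nu,\tau}\,\sigma/\sqrt n$, where $C_{\nu,\tau}$ depends only on $\nu$ and $\tau$.
\end{lem}

\begin{proof}
Put $w=\tau\min_k\nu(a_k)/m$. Draw independent $\theta_{jk}\sim\lambda_w$ for $1\le j\le d$ and $1\le k\le m$. Writing $[a]$ for the point mass at $a$, define
\[
p_{\theta,j}=\nu+\sum_{k=1}^m\theta_{jk}([a_k]-[a_0])\ge(1-\tau)\nu,\qquad p_\theta=\bigotimes_{j=1}^dp_{\theta,j}.
\]
For fixed $\theta$, let $U\sim p_\theta$ and $Y=\cR(U)$. Let $W_{\theta,j}$ be the channel from $U^{(j)}$ to $g_{p_\theta}(Y)^{(j)}$. Under the input laws $p_{\theta,j}$, these $d$ channels have total distortion at most $\cE=d\sigma^2$. The coordinates of $U$ are independent, so Lemma~\ref{lem:info} and $\delta\le1/n$ give
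\[
\sum_jI(p_{\theta,j},W_{\theta,j})\le\sum_jI(U^{(j)};Y)\le I(U;Y)\le\log(1+CN)+\frac{Cd\log(m+1)}n.
\]
Let $W$ be the average of $W_{\theta,j}$ over $\theta$ and a uniform $j$. The two displayed claims follow from~\eqref{eq:compare} and the convexity of information in the channel.

Let $\beta_k^{\theta,j}$ be the biases of $W_{\theta,j}$. By Lemma~\ref{lem:proj},
$\partial b(p_\theta)^{(j)}/\partial\theta_{jk}=n(\beta_k^{\theta,j}-\beta_0^{\theta,j})$.
Applying~\eqref{eq:parts}, and then $\|b(p_\theta)\|^2\le nd\sigma^2$, gives
\[
|\beta_k-\beta_0|\le\frac{\pi}{wnd}\sum_j\sqrt{\E\big(b(p_\theta)^{(j)}\big)^2}\le\frac{\pi\sigma}{w\sqrt n}.
\]
Finally, subtract $\E(Z-X)$ from $Z$. This preserves the information, does not increase the distortion, and leaves $|\beta_k|\le2\pi\sigma/(w\sqrt n)$ for all $k$.
\end{proof}

Take $\nu$ uniform on $\{0,1\}$. Then $\E[(2X-1)(2Z-1)]=1+\beta_1-\beta_0$, and $2Z-1$ has $L^2$ norm at most $(1+2\sigma)/\sqrt{1-\tau}$. So Lemma~\ref{lem:V}(d) gives
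\begin{equation}\label{eq:binary}
1-\frac{C_\tau\sigma}{\sqrt n}\le\frac{1+2\sigma}{1-\tau}\sqrt{\frac{2\log(1+CN)}d+\frac Cn}.
\end{equation}

\subsection{Completing the Proofs}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
Suppose first that $\eps<1/n$. Let $P_0,P_1$ be the laws of the estimated average on the all-zeros and all-ones datasets. Let $E$ be the set of points closer to the all-zeros vector than to the all-ones vector. Changing one user at a time gives
$P_0(E)\le eP_1(E)+en\delta\le eP_1(E)+1/3$.
So $P_0(E^c)$ or $P_1(E)$ is at least $1/6$, and $\MSE\ge d/24$.

Now let $\eps\ge1/n$. Lemma~\ref{lem:volume} with $\eta=0.9$ gives $\sigma^2\ge ce^{-2\rho}$, which settles the case $\rho\ge1$. If $\rho<1$, it gives $\sigma\ge c$. Then~\eqref{eq:binary} with $\tau=1/2$ yields $1\le C\sigma\sqrt{\rho+1/n}$. Thus $\sigma^2\ge c\min\{n,1/\rho\}\ge c\min\{n,\Phi(\rho)\}$.
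\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Consider any sequence of private protocols. As $N\to\infty$, we have $n\to\infty$ and eventually $\eps\ge1/n$. Again we may assume that $\rho$ converges in $[0,\infty]$.

\emph{Case $\rho\to\infty$.} For fixed $\eta$, Lemma~\ref{lem:volume} gives $\sigma^2\ge(1-\eta-o(1))e^{-2\rho}/(2\pi e)$. Let $\eta\to0$ and use Lemma~\ref{lem:V}(c).

\emph{Case $\rho\to0$.} We may assume $\sigma^2\le1/\rho$. As $n\rho\to\infty$, we have $\sigma/\sqrt n\to0$ and $1/n=o(\rho)$. So~\eqref{eq:binary} gives $1-\tau\le(1+o(1))(1+2\sigma)\sqrt{2\rho}$. Letting $\tau\to0$ shows that $\liminf8\rho\sigma^2\ge1$.

\emph{Case $\rho\to\rho_0\in(0,\infty)$.} We may assume $\sigma\to\sigma_0<\infty$. Fix $\nu$ and $\tau$ as in Lemma~\ref{lem:scalar}. The biases of the resulting channel $W$ tend to zero, and we now remove them exactly. Let $\bar a=(a_0+a_m)/2$. On input $X=a_k$, set $X'=X$ with probability $1-\tau$. Otherwise draw $X'$ from a distribution on $\{a_0,a_m\}$ under which the output of $W$ has mean $\bar a-(1-\tau)\beta_k/\tau$. This distribution exists once the biases are small enough.

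Let $Z'$ be the output of $W$ on $X'$, and let $Z''=(Z'-\tau\bar a)/(1-\tau)$. Then $\E[Z''\mid X]=X$. The law of $X'$ is at most $(1+\tau/\nu_{\min})\nu$, where $\nu_{\min}=\min_k\nu(a_k)$. Put $\kappa=(1+\tau/\nu_{\min})/(1-\tau)$. By~\eqref{eq:compare},
\[
I(X;Z'')\le I(X';Z')\le\kappa\rho_0+o(1),\qquad \E(Z'-X')^2\le\kappa\sigma^2.
\]
Since $(1-\tau)(Z''-X)=(Z'-X')+(X'-X)+\tau(X-\bar a)$, the continuity of $V_\nu$ gives
\[
(1-\tau)\sqrt{V_\nu(\kappa\rho_0)}\le\sqrt\kappa\,\sigma_0+2\sqrt\tau.
\]
Let $\tau\to0$ and take the supremum over $\nu$, noting that point masses have $V_\nu=0$. We obtain $\sigma_0^2\ge V(\rho_0)$.
\end{proof}

\section{Conclusion}

We have determined the optimal error for the vector aggregation problem of~\cite{scm} up to universal constants, throughout the range~\eqref{eq:range}. When $d$, $N$ and $n\rho$ grow, it is asymptotically the error of unbiased compression at $\rho$ nats per coordinate, on both the cube and the ball. Our results do not give the leading constant when one of these three quantities stays bounded. They also do not bound the speed of convergence in Theorem~\ref{thm:sharp}, which would be needed to tune the encoders for a given population.

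\appendix

\section{Proof of Lemma~\ref{lem:V}}\label{app:V}

The function $\psi$ is increasing and convex, with $\psi(0)=0$ and $\psi(w)\ge w/2$. A random sign of mean $u$ has relative entropy $\psi(u^2)$ with respect to a uniform sign. In parts (a) and (b) we rescale $[0,1]$ to $[-1,1]$, which multiplies distortions by four.

\emph{(d)} Let $T=\E[X\mid Z]$. Then $I(X;Z)=\E\psi(T^2)\ge\psi(\E T^2)$, and $\E[XZ]^2=\E[TZ]^2\le\E T^2\,\E Z^2$.

\emph{(a)} For $0<w\le1$, let $Z=\pm w^{-1/2}$ with probabilities $(1\pm\sqrt wX)/2$. This channel is unbiased. With $s=\E X^2$, it satisfies
\begin{equation}\label{eq:two}
\E(Z-X)^2=1/w-s,\qquad I(X;Z)\le\E\psi(wX^2)\le s\psi(w).
\end{equation}
Taking $w$ small shows that $V$ is finite. Monotonicity is clear. Mixing channels shows that each $V_\nu$ is convex. Hence $V$ is convex too, and all these functions are continuous. Positivity follows from the proof of (c).

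For the last assertion, take any feasible $Z$ of finite distortion, and let $q_z$ be the law of $X$ given $Z=z$. Consider the finite vector with entries $q_z(a)$ and $zq_z(a)$, for $a$ in the support of $\nu$, together with $\sum_aq_z(a)(z-a)^2$ and $\KL(q_z\|\nu)$. The mean of an integrable random vector in finite dimension is a finite convex combination of its values. Replace the law of $Z$ by this combination, keeping the laws $q_z$. This preserves $\nu$, unbiasedness, distortion and information.

\emph{(b)} Let $D=1/\psi^{-1}(r)-1$. As $r\le1/4$, we have $D\ge1$. For a uniform sign $X$, unbiasedness gives $\E[XZ]=1$. By (d), $\E(Z-X)^2=\E Z^2-1\ge D$.

For an arbitrary $X$, use~\eqref{eq:two} with $w=1/(D+s)\le1$. The distortion is $D$, and the information is at most $F(s)=s\psi(1/(D+s))$. For $s>0$ we have $sw\le1-w$ and $w\psi'(w)\le w/(2(1-w))$. Therefore
\[
F'(s)=\psi(w)-sw^2\psi'(w)\ge\psi(w)-w/2\ge0,
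\]
and $F(s)\le F(1)=r$.

\emph{(c)} The limit at zero follows from (b). For the upper bound at infinity, let $Z$ be $X$ plus Gaussian noise of variance $s^2$. Comparison with the reference density proportional to $\exp(-\mathrm{dist}(z,[0,1])^2/(2s))$ gives, for every $\nu$,
\[
I(X;Z)\le-\tfrac12\log(2\pi es^2)+s/2+\log\big(1+\sqrt{2\pi s}\big).
\]
The last two terms vanish as $s\to0$, so $V(r)\le(1+o(1))e^{-2r}/(2\pi e)$.

For the lower bound, let $X$ be uniform on the midpoints of $m$ equal subintervals of $[0,1]$. Add independent uniform noise on $[-\frac1{2m},\frac1{2m}]$ to obtain $X'$, which is uniform on $[0,1]$. For any feasible $Z$, the maximum-entropy property of the Gaussian gives
\[
r\ge I(X';Z)\ge-\tfrac12\log\Big(2\pi e\Big(\E(Z-X)^2+\frac1{12m^2}\Big)\Big).
\]
Letting $m\to\infty$ shows that $V(r)\ge e^{-2r}/(2\pi e)$ for every $r>0$. \qed

\section{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

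A coordinate of a uniform point on the sphere $S^d\subset\mathbb{R}^{d+1}$ has density $c_d(1-u^2)^{d/2-1}$, where $c_d=\Theta(\sqrt d)$.

\paragraph{Upper bounds.}
Lift $x$ to $x^+=(x,\sqrt{1-\|x\|^2})\in S^d$. Let $Q$ be uniform on $S^d$, and let $K_x$ be uniform on the cap $\{y:\langle y,x^+\rangle\ge\alpha\}$, whose measure we denote by $1/M$. The user sends $y\sim(1-\gamma)K_x+\gamma Q$, and the proof of Theorem~\ref{thm:priv} applies. The mean of $K_x$ is $mx^+$ for some $m\ge\alpha$ independent of $x$. The analyzer sums the first $d$ coordinates of the vectors $y/((1-\gamma)m)$. This is unbiased, with $\cE\le((1-\gamma)m)^{-2}-1$.

Suppose first that $N$ exceeds a large universal constant. Put
\[
h=\min\{d,\log(1+N)\},\quad r=\rho-\frac{\log(C_1h^2)}{d+2},\quad \alpha=\sqrt{1-e^{-2r}},\quad \gamma=\frac{e^{-2r}}{2h}.
\]
Here $C_1\ge1$ is a universal constant, and the threshold for $N$ is chosen after $C_1$ so that $h\ge1$ and $r\ge\rho/2$. In the integral for the measure of the cap, substitute $\xi=-\frac d2\log(1-u^2)$ and keep only $dr\le\xi\le dr+1$. Since $u^2\le\min\{1,2\xi/d\}$,
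\[
\frac1M\ge\frac{c_d}d\int_{dr}^{dr+1}\frac{e^{-\xi}}u\,\mathrm{d}\xi\ge\frac{c\,e^{-dr}}{\sqrt h}.
\]
Thus $M/\gamma\le Ch^{3/2}e^{(d+2)r}\le C(1+N)/C_1\le N_0$ for large $C_1$. Now $(1-\gamma)^{-2}\le1+6\gamma$, and $(1-e^{-2r})/r$ decreases in $r$. Hence
\[
\cE\le(1+3/h)\,\Phi(r)\le(1+3/h)\,e^{2(\rho-r)}\,\frac\rho r\,\Phi(\rho).
\]
Both $\rho-r$ and $1-r/\rho$ are at most $\log(C_1h^2)/h$, and $\rho/r\le2$. So $\cE=O(\Phi(\rho))$, and $\cE\le(1+o(1))\Phi(\rho)$ when $h\to\infty$.

For $N$ below the threshold, take $\alpha=0$ and $1-\gamma=\min\{1/2,\sqrt{N_0}/4\}$. Then $M=2$, Theorem~\ref{thm:priv} applies, and $m=2c_d/d$. This gives $\cE=O(d/N)=O(\Phi(\rho))$. Finally, the zero estimate always has $\MSE\le1$.

\paragraph{Lower bounds.}
The ball contains a cube of side $2/\sqrt d$, so $\OPT(\mathbb{B})\ge(4/d)\,\OPT([0,1]^d)$. This proves the first claim. It also proves the second when $\rho\to0$, since then $4V(\rho)\sim\Phi(\rho)$. Lemma~\ref{lem:volume} covers $\rho\to\infty$. It remains to consider subsequences with $\rho\to\rho_0\in(0,\infty)$ and $\cE$ bounded. Along these, $d/\log n$ is bounded.

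Let $\omega$ be uniform on $S^{d-1}$. Draw independent $\theta_1,\dots,\theta_d\sim\lambda_{1/d}$, and let $p_\theta$ have density $1+\langle\theta,x\rangle\ge1-d^{-1/2}$ with respect to $\omega$. Independently of $\theta$, draw $X\sim\omega$ and $Y=\cR(X)$. Put $Z=g_{p_\theta}(Y)$. Lemma~\ref{lem:proj} gives $\E\|Z-X\|^2\le\cE+o(1)$. Together with~\eqref{eq:parts}, it also gives
\[
|\E\langle Z-X,X\rangle|=\frac1n\Big|\sum_j\E\,\frac{\partial b(p_\theta)^{(j)}}{\partial\theta_j}\Big|
\le\pi d^{3/2}\sqrt{\cE/n}=o(1).
\]
Therefore $\E\langle Z,X\rangle=1+o(1)$ and $\E\|Z\|^2\le1+\cE+o(1)$.

Fix $r>\rho_0$ and put $\alpha=\sqrt{1-e^{-2r}}$. Let $E_{\theta,x}$ be the set of messages $y$ with $\langle g_{p_\theta}(y),x\rangle>\alpha\|g_{p_\theta}(y)\|$. For fixed $\theta$ and $y$, the set of $x$ with $y\in E_{\theta,x}$ has $\omega$-measure at most $C\sqrt d\,e^{-r(d-3)}=o(1/(1+N))$. Apply~\eqref{eq:event} to $E_{\theta,x}$ with $P=\cR_x$ and $Q=\cR_0$, and average over $x$ and $\theta$ using Jensen's inequality. We find that $\Pr[\langle Z,X\rangle>\alpha\|Z\|]=o(1)$. By Cauchy--Schwarz,
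\[
1+o(1)=\E\langle Z,X\rangle\le(\alpha+o(1))\sqrt{1+\cE+o(1)}.
\]
Hence $\liminf\cE\ge\alpha^{-2}-1=\Phi(r)$. Letting $r$ decrease to $\rho_0$ completes the proof. \qed

\end{document}
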